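# Sharp Source-Independent Bounds on the Rate Saved by Reconstruction in Feature Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under a kernel-based distortion measure, a decoder may output either a point of input space or an arbitrary vector of feature space. We ask how much rate the second option can save. For a radial kernel on $\mathbb R^m$ with an isolated peak of order $\alpha\in(0,2]$, the largest saving over all sources in a fixed ball converges at low distortion to a constant $\Gamma(m,\alpha)$. For a fixed source in the ball with finite differential entropy, the saving converges to a constant $\Delta(m,\alpha)$. We show that on the line these constants coincide exactly when $\alpha\le1$ or $\alpha=2$. They differ in every dimension when $1<\alpha<2$. As $m\to\infty$, we evaluate $\Gamma$ up to $O(1)$ for each $\alpha$, and up to $o(1)$ for $\alpha\le1$. For the Laplacian kernel, the largest saving at low distortion is $\log_2(e/2)$ bits on the line and $m/2-0.112\ldots+o(1)$ bits in high dimension.

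**Keywords:** kernel methods; rate-distortion function; preimaging; Laplacian kernel

## 1. Introduction

A positive definite kernel defines a distortion measure through the squared distance in its feature space. Watanabe [1] introduced two rate-distortion functions for this measure: $R_{\rm inp}$, for reconstruction in input space, and $R_{\rm fea}$, for reconstruction in feature space. That paper bounds $R_{\rm fea}$ above by $R_{\rm inp}$ and leaves a lower bound to $R_{\rm fea}$ as an open problem. Its experiments with the Gaussian kernel suggest that the two functions are close at low distortion.

The standard general comparison comes from sampling the posterior, which doubles the distortion [2]. For a kernel of order $\alpha$ on $\mathbb R^m$, this leaves a possible gap of $m/\alpha$ bits even for smooth sources. Shannon-type lower bounds [3–6] require a density with respect to a reference measure, and the uniform comparisons with the Shannon bound in [7] concern log-concave sources. For a uniform source and a kernel of Brownian type, Wagner and Ballé [8] solved the related problem of one-shot entropy coding in feature space. We know of no earlier sharp bound on $R_{\rm inp}-R_{\rm fea}$ that is uniform over sources.

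In this paper, we study the smallest constant $\Gamma$ for which

$$R_{\rm fea}(D)\ge R_{\rm inp}(D)-\Gamma-o(1)\qquad(D\to0)$$

holds uniformly over all sources in a ball, including discrete and singular ones. For radial kernels with an isolated peak of order $\alpha$, it depends only on $m$ and $\alpha$ (Section 3.3). For the kernel whose distortion is $\|x-y\|^\alpha$, the inequality holds at every $D$ without the error term (Section 3.2).

We then ask whether sources with densities are the worst case. For $\alpha\le1$, they are exactly so on the line (Section 4.1) and asymptotically so in high dimension (Section 4.3). For $1<\alpha<2$, they are not, in any dimension (Section 4.2). We also evaluate $R_{\rm fea}$ exactly for the logistic source and the Brownian kernel, where the bound is attained on a whole interval of distortions (Section 5).

## 2. Rate-Distortion Function and Its Dual

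Rates are in nats unless bits are specified, and $h$ denotes differential entropy. For a source $X\sim P$ and a distortion measure $d$, let

$$R(D)=\inf\{I(X;Y):E\,d(X,Y)\le D\},\qquad L(s)=\inf_{D>0}\{R(D)+sD\}.$$

All functions $R$ below are finite, convex and nonincreasing on $(0,\infty)$. Hence $R(D)=\sup_{s>0}\{L(s)-sD\}$, and two such functions satisfy

$$\sup_{D>0}\{R_1(D)-R_2(D)\}=\sup_{s>0}\{L_1(s)-L_2(s)\}.\tag{1}$$

We use the standard dual characterization [3,9]. If a measure $w$ satisfies $\int e^{-sd(x,y)}w(dx)\le1$ for every reconstruction $y$, then

$$L(s)\ge-E\log\frac{dP}{dw}(X)\tag{2}$$

whenever the right side is finite. If $P$ has finite support, equality holds for some such $w$ with the same support.

## 3. Kernel-Based Distortion Measures

### 3.1. The Two Reconstruction Schemes

Let $K$ be a continuous positive definite kernel on $\mathbb R^m$ with feature map $\phi:\mathbb R^m\to H$, and assume $E K(X,X)<\infty$. The function $R_{\rm inp}$ uses the distortion $\|\phi(x)-\phi(y)\|^2$ with $y\in\mathbb R^m$. The function $R_{\rm fea}$ uses

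$$U_f(x)=\|\phi(x)-f\|^2,\qquad f\in H.$$

In [1], $f$ is restricted to the span of finitely many feature vectors. This can only increase the rate, so our lower bounds hold for every such span.

Given a channel output $W$, the best choice of $f$ is $E[\phi(X)\mid W]$. Its distortion is $\frac12E\|\phi(X)-\phi(X')\|^2$, where $X'$ is a conditionally independent copy of $X$ given $W$. Using $X'$ as a reconstruction gives the first inequality in

$$R_{\rm inp}(2D)\le R_{\rm fea}(D)\le R_{\rm inp}(D).\tag{3}$$

### 3.2. Power Kernels

For $0<\alpha\le2$, the kernel

$$K_\alpha(x,y)=\tfrac12\left(\|x\|^\alpha+\|y\|^\alpha-\|x-y\|^\alpha\right)$$

is positive definite [10], and its input space distortion is $\|x-y\|^\alpha$. If $f=\int\phi\,d\mu$ for a probability measure $\mu$, then

$$U_f(x)=\int\|x-x'\|^\alpha\mu(dx')-V(\mu),\qquad V(\mu)=\frac12\iint\|x-x'\|^\alpha\,d\mu\,d\mu.\tag{4}$$

This is the energy score of $\mu$ [11]. Also, $V(\mu)=\min_f\int U_f\,d\mu$. For the kernel $K_\alpha$, define

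$$\Gamma(m,\alpha)=\sup_{P}\sup_{D>0}\{R_{\rm inp}(D)-R_{\rm fea}(D)\},\tag{5}$$

where $P$ ranges over all sources with a finite moment of order $\alpha$.

Put $G(x)=e^{-\|x\|^\alpha}$ and $Z=\int G\,dx$. We call a measure $w$ *admissible* if $G*w\le1$ everywhere, and we write

$$M(w)=\sup_{f\in H}\int e^{-U_f}\,dw.$$

**Lemma 1.** *$\Gamma(m,\alpha)$ is the supremum of $\log M(w)$ over admissible $w$. It suffices to use measures $w$ supported on finitely many dyadic points, and to use finitely supported sources in Equation (5).*

**Proof.** By Equation (1) and dilation of the source, $\Gamma=\sup_P\{L_{\rm inp}(1)-L_{\rm fea}(1)\}$.

Choose a quantizer $q$ with finitely many dyadic values and $E\|X-q(X)\|^\alpha\le\varepsilon^2$. A test channel of distortion $D$ for either $X$ or $q(X)$ gives one for the other, with no more mutual information and with distortion at most $(\sqrt D+\varepsilon)^2$. Thus $\sqrt{L(1)}$ changes by at most $\varepsilon$ in both schemes, and we may restrict to such quantized sources. For these, take $w$ with equality in Equation (2) for $L_{\rm inp}(1)$. Applying Equation (2) to $w/M(w)$ gives $L_{\rm fea}(1)\ge L_{\rm inp}(1)-\log M(w)$.

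Conversely, let $w\ne0$ be admissible with bounded support. Fix $f$ and take $P\propto e^{-U_f}w$. Then

$$L_{\rm inp}(1)\ge EU_f(X)+\log\int e^{-U_f}dw,\qquad L_{\rm fea}(1)\le EU_f(X).$$

Monotone convergence removes the restriction on the support. □

The quantity $\sup_w\int e^{-U_f}dw$ is a functional separation number in the sense of Artstein-Avidan and Slomka [12].

The measure $dx/Z$ is admissible. By the Gibbs variational principle,

$$\Delta(m,\alpha):=\log M(dx/Z)=\sup_\mu\{h(\mu)-V(\mu)\}-\log Z\ \le\ \Gamma(m,\alpha).\tag{6}$$

Here $\mu$ may range over densities with a finite moment of order $\alpha$, or only over bounded densities with bounded support. Multiples of Lebesgue measure in Equation (2), with $s=m/(\alpha D)$, give the Shannon-type bounds

$$R_{\rm inp}(D)\ge S(D),\qquad R_{\rm fea}(D)\ge S(D)-\Delta(m,\alpha),\tag{7}$$

$$S(D)=h(P)+\frac m\alpha\log\frac m{\alpha eD}-\log Z,$$

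when $h(P)$ is finite. For $\alpha=2$, the feature map is the identity and $\Gamma=\Delta=0$.

### 3.3. Radial Kernels

Let $K(x,y)=k(\|x-y\|)$ be continuous and positive definite. We say that it has an *isolated peak of order $\alpha$* if

$$\lim_{r\to0}\frac{k(0)-k(r)}{r^\alpha}=\beta\in(0,\infty),\qquad \sup_{r\ge\eta}k(r)<k(0)\quad\text{for all }\eta>0.$$

The first condition is Equation (19) of [1]. The Gaussian kernel has order 2 and the Laplacian kernel has order 1.

**Theorem 1.** *Let $K$ have an isolated peak of order $\alpha\in(0,2]$, and let $B\subset\mathbb R^m$ be a ball. Then*

$$\lim_{D\to0}\ \sup_{P:\,P(B)=1}\{R_{\rm inp}(D)-R_{\rm fea}(D)\}=\Gamma(m,\alpha)<\infty.$$

*For each fixed source on $B$ with finite differential entropy, $R_{\rm inp}(D)-R_{\rm fea}(D)\to\Delta(m,\alpha)$.*

Appendix A contains the proof.

## 4. Bounds on the Worst-Case Gap

### 4.1. The Line with $\alpha\le1$

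By Equation (4), $e^{-U_f}$ is a multiple of a geometric mean of translates of $G$. We show that, on a lattice, it is also a positive linear combination of such translates. The argument adapts the classical fact that geometric means of superharmonic functions are superharmonic.

Let $w$ be admissible and supported on finitely many dyadic points $x_i$. Take a lattice $\delta\mathbb Z$ containing them. Since $\alpha\le1$, the function $e^{-r^\alpha}$ is completely monotone. Hence $G(\delta n)=E\,q^{|n|}$ for a random variable $q\in(0,1)$. Summing the Poisson kernel gives

$$\sum_{n\in\mathbb Z}G(\delta n)e^{in\omega}=\sum_{j\ge0}a_j\cos^j\omega,\qquad a_j=E\left[\frac{1-q^2}{1+q^2}\left(\frac{2q}{1+q^2}\right)^j\right].$$

The sequence $(a_j)$ is positive and summable, and it is log-convex by the Cauchy–Schwarz inequality. Kaluza's theorem [13] states that a positive log-convex sequence satisfies, as formal power series,

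$$\Big(\sum_{j\ge0}a_jz^j\Big)^{-1}=b_0-\sum_{j\ge1}b_jz^j\qquad\text{with all }b_j\ge0.$$

Multiplying out and summing coefficients gives $\sum_{j\ge1}b_j<b_0$. Thus $\sum_{j\ge1}b_j\cos^j\omega$ is the Fourier series of a nonnegative summable function $J$ on the lattice. With lattice convolution,

$$b_0G-J*G=\mathbf 1_{\{0\}}.\tag{8}$$

Projecting $f$ onto the convex hull of the $\phi(x_i)$ does not increase any $U_f(x_i)$. In computing $M(w)$, we may therefore assume $f=\sum_i\mu_i\phi(x_i)$ for a probability vector $\mu$. Then

$$g:=e^{-U_f}=e^{V(\mu)}\prod_iG(\cdot-x_i)^{\mu_i}.$$

Hölder's inequality and $J*G\le b_0G$ imply $J*g\le b_0g$. Hence $\nu=b_0g-J*g$ is nonnegative, and $G*\nu=g$ by Equation (8). Since $w$ is admissible,

$$\int g\,dw=\sum_{y\in\delta\mathbb Z}\nu(y)(G*w)(y)\le\sum_{y\in\delta\mathbb Z}\nu(y)=\frac{\sum_ng(\delta n)}{\sum_nG(\delta n)}.$$

As $\delta\to0$ through powers of two, the last ratio tends to $Z^{-1}\int g\,dx\le e^{\Delta}$. Lemma 1 now gives $\Gamma\le\Delta$.

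For $\alpha=1$, Equation (6) is the classical variational problem of the isothermal sheet [14]. If $\mu$ has density $u$ and distribution function $F$, then $V(\mu)=\int F(1-F)\,dx$. Using $\log t\le t-1$,

$$h(\mu)=\int u\log\frac{F(1-F)}{u}\,dx+2\le V(\mu)+1.$$

Equality holds for the logistic law, which satisfies $u=F(1-F)$. As $Z=2$, we have proved the following.

**Theorem 2.** *If $0<\alpha\le1$, then $\Gamma(1,\alpha)=\Delta(1,\alpha)$. In particular, $\Gamma(1,1)=\log(e/2)$.*

### 4.2. Orders between One and Two

For $\alpha>1$, a geometric mean of translates of $G$ has lighter tails than any nontrivial mixture of translates. This obstruction makes the inequality in Equation (6) strict.

**Theorem 3.** *If $1<\alpha<2$, then $\Gamma(m,\alpha)>\Delta(m,\alpha)>0$ for every $m\ge1$.*

Appendix B contains the proof.

### 4.3. High Dimension

**Theorem 4.** *Fix $0<\alpha<2$. As $m\to\infty$,*

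$$\Delta(m,\alpha)=m\left(\frac1\alpha-\frac12\right)\log2+\frac12\log\frac{2\alpha}{\alpha+2}+\frac{2-\alpha}8+o(1),\tag{9}$$

*and*

$$0\le\Gamma(m,\alpha)-\Delta(m,\alpha)\le\begin{cases}o(1),&0<\alpha\le1,\\ \frac12\log(2/\alpha)+o(1),&1<\alpha<2.\end{cases}\tag{10}$$

Equation (9) is proved in Appendix C and Equation (10) in Appendix D. For the latter, we write $e^{-U_f}$ exactly as a mixture of Gaussian functions. When $w$ is nearly extremal, only one Gaussian width contributes to $\int e^{-U_f}dw$. For $\alpha\le1$, Gaussians of this width are wide enough to be approximated by mixtures of translates of $G$.

## 5. Examples

### 5.1. Logistic Source

Take the Brownian kernel $K_1$ on the line and the source density $e^{-x}/(1+e^{-x})^2$, whose entropy is 2. Then

$$R_{\rm fea}(D)=\log\frac1D,\qquad R_{\rm inp}(D)=\log\frac e{2D}\qquad(0<D\le1),$$

and $R_{\rm fea}(D)=0$ for $D\ge1$. The constant of Theorem 2 is therefore attained at every $D\le1$.

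The lower bounds are Equation (7). For achievability, note that the source has characteristic function $\prod_{j\ge1}(1+\xi^2/j^2)^{-1}$, and that

$$\frac{1+D^2\xi^2}{1+\xi^2}=D^2+\frac{1-D^2}{1+\xi^2}$$

is a characteristic function for $D\le1$. We can thus write $X=W+DN$ with $N$ independent of $W$, where $N$ is either standard Laplace or standard logistic. The first choice has input space distortion $D$ and rate $2-\log(2eD)$. The second has feature space distortion $D$ and rate $\log(1/D)$.

### 5.2. Gaussian and Laplacian Kernels

The table lists the limit, as $D\to0$, of the largest saving over sources in a ball. It does not depend on $\gamma>0$.

| Kernel | Dimension | Saving in bits |
|---|---|---|
| $e^{-\gamma\Vert x-y\Vert^2}$ | any $m$ | $0$ |
| $e^{-\gamma\Vert x-y\Vert}$ | $m=1$ | $\log_2(e/2)=0.442\ldots$ |
| $e^{-\gamma\Vert x-y\Vert}$ | $m\to\infty$ | $m/2-0.112\ldots+o(1)$ |
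| $e^{-\gamma\Vert x-y\Vert_1}$ | any $m$ | $m\log_2(e/2)$ |

For the last row, Lemma 1 and Theorem 1 hold with the same proofs for the distortion $\|x-y\|_1$. Both $G$ and $e^{-U_f}$ then factor over the coordinates. Multiplying the representations of Section 4.1 gives $M(w)\le(e/2)^m$, and $w=dx/Z$ gives equality.

## 6. Conclusions

For radial kernels with an isolated peak, $R_{\rm inp}-\Gamma(m,\alpha)$ is a lower bound to $R_{\rm fea}$ up to an error that vanishes at low distortion, uniformly over sources in a ball. No smaller constant works. This supports the suggestion of [1] for the Gaussian kernel, while for the Laplacian kernel in high dimension, preimaging costs about half a bit per coordinate. We have not determined whether $\Gamma(m,\alpha)=\Delta(m,\alpha)$ for fixed $m\ge2$ and $\alpha\le1$, nor the exact value of $\Gamma$ for $1<\alpha<2$.

## Appendix A. Proof of Theorem 1

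**Proof.** We write $R^\alpha$ for either rate-distortion function of $K_\alpha$, and $R^K$ for the corresponding function of $K/(2\beta)$. This normalization only rescales $D$.

*Continuity in $\log D$.* Suppose $E\|X-Y\|^\alpha\le D$. Put $\delta=(D/4)^{1/\alpha}/\sqrt m$, and let $N\in\mathbb Z^m$ be nearest to $(X-Y)/\delta$. The reconstruction $Y+\delta N$ has distortion at most $D/4$, and

$$H(N)\le E\|N\|^\alpha+\log\sum_{n\in\mathbb Z^m}e^{-\|n\|^\alpha}\le C_0,$$

where $C_0$ depends only on $m$ and $\alpha$. Thus $R^\alpha_{\rm inp}(D/4)\le R^\alpha_{\rm inp}(D)+C_0$. With Equation (3), this gives $\Gamma\le C_0$, and $R^\alpha(D/2)\le R^\alpha(D)+C_0$ in both schemes. By convexity,

$$R^\alpha(D)-R^\alpha((1+\varepsilon)D)\le2\varepsilon C_0.\tag{A1}$$

*Comparison of the kernels.* Fix $\varepsilon>0$. Choose $\eta$ such that the two input space distortions agree within a factor $1+\varepsilon$ at distances up to $2\eta$. At distances above $\eta$, both exceed some $c>0$. Fix a finite quantizer $q$ of $B$ whose errors have length at most $\eta$ and distortion at most $c$ under both kernels.

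Consider a test channel with output $W$ and distortion at most $D$ for one kernel. In the input space scheme, let $Y=W$. In the feature space scheme, let $Y$ be a posterior sample given $W$. Let $J$ be a fixed extra symbol if $\|X-Y\|\le\eta$, and let $J=q(X)$ otherwise. The second case has probability at most $2D/c$, so $H(J)\to0$ uniformly over sources and channels.

Now use the output $(W,Y,J)$. In the input space scheme, replace $Y$ by $q(X)$ when the latter is sent. The error is then at most $\eta$. In the feature space scheme, use the new conditional mean. Each posterior then has diameter at most $2\eta$. Neither change increases the distortion, so the distortion under the other kernel is at most $(1+\varepsilon)D$. Therefore

$$R^\alpha((1+\varepsilon)D)-o(1)\le R^K(D)\le R^\alpha(D/(1+\varepsilon))+o(1).$$

By Equation (A1), $R^K(D)-R^\alpha(D)\to0$ uniformly over sources on $B$. It suffices to treat $K_\alpha$.

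*The worst case.* The gap is at most $\Gamma$ by definition. Take a finitely supported source whose gap exceeds $\Gamma-\varepsilon$ at some $D_0$. Its dilation by $(D/D_0)^{1/\alpha}$ has the same gap at $D$, and it fits in $B$ for small $D$.

*Sources with finite entropy.* We use additive test channels, as in [4]. Let $\mu$ be a bounded density with bounded support. Put $v=\int\|x\|^\alpha d\mu$ in the input space scheme and $v=V(\mu)$ in the feature space scheme. Let $N$ be independent of $X$, with the law $\mu_D$ obtained by dilating $\mu$ by $(D/v)^{1/\alpha}$. From $W=X-N$, reconstruct $W$ or $\int\phi(W+z)\mu_D(dz)$, respectively. The distortion is $D$.

Entropy is weakly upper semicontinuous on a bounded set, so

$$I(X;W)=h(W)-h(N)\le h(P)-h(\mu)+\frac m\alpha\log\frac vD+o(1).$$

Use $\frac m\alpha\log v\le v+\frac m\alpha\log\frac m{\alpha e}$ and optimize over $\mu$. This shows that both bounds in Equation (7) are asymptotically tight. □

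## Appendix B. Proof of Theorem 3

**Proof.** Let $X,X'$ be independent with density $\mu=G/Z$. By symmetry and concavity,

$$2V(\mu)\le E(\|X\|^2+\|X'\|^2)^{\alpha/2}<2E\|X\|^\alpha.$$

Since $h(\mu)=E\|X\|^\alpha+\log Z$, we obtain $\Delta>0$.

Next choose a maximizing sequence $\mu_n$ in Equation (6), with mean zero, and put $V_n=V(\mu_n)$. Jensen's inequality gives $\int\|x\|^\alpha d\mu_n\le2V_n$. The maximum entropy bound then gives $h(\mu_n)\le\frac m\alpha\log V_n+O(1)$, so $V_n$ is bounded.

Let $U_n$ be the function in Equation (4) for $\mu_n$. These functions are convex, nonnegative and locally uniformly bounded, and $U_n(x)\ge\|x\|^\alpha-V_n$. Along a subsequence, $e^{-U_n}$ converges to a continuous function $g$ with

$$g\le1,\qquad g\le CG.$$

We have $h(\mu_n)-V_n\le\log\int e^{-U_n}dx\le\log Z+\Delta$. Dominated convergence gives $\int g\,dx=Ze^\Delta$.

Suppose $\Gamma=\Delta$. By Lemma 1, $\int g\,dw\le e^\Delta$ for all finitely supported admissible $w$. We claim that some measure $\nu$ of mass at most $e^\Delta$ satisfies $G*\nu\ge g$, which is an instance of the duality in [12]. Such measures form a vaguely compact convex set, and $G$ vanishes at infinity. It therefore suffices to obtain the inequality on each finite set. If it failed on one, separation would give a nonnegative measure $w$ on that set with $\int g\,dw>e^\Delta\sup_y(G*w)(y)$. Normalizing $w$ contradicts the bound above.

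Since $\int G*\nu\,dx\le\int g\,dx$, continuity forces $G*\nu=g$ and $\nu(\mathbb R^m)=e^\Delta$. For each unit vector $u$, it follows that

$$\int\exp\left(r^\alpha-\|ru-y\|^\alpha\right)\nu(dy)\le C\qquad(r>0).$$

Because $\alpha>1$, the integrand tends to infinity with $r$ whenever $\langle u,y\rangle>0$. By Fatou's lemma, $\nu$ is concentrated at the origin. Then $g(0)=e^\Delta>1$, a contradiction. □

## Appendix C. Proof of Equation (9)

**Proof.** Put $b=2^{1-\alpha/2}$ and $r_0=(m/\alpha)^{1/\alpha}$, and let $A_m$ be the area of the unit sphere. Stirling's formula gives

$$Z\sim A_mr_0^me^{-m/\alpha}\sqrt{2\pi/(m\alpha)}.\tag{A2}$$

Optimizing over dilations in Equation (6),

$$\Delta+\log Z=\frac m\alpha\log\frac m{\alpha e}+\sup_\mu\left\{h(\mu)-\frac m\alpha\log V(\mu)\right\}.\tag{A3}$$

Symmetric decreasing rearrangement preserves $h$. By the Riesz rearrangement inequality [15], it does not decrease $\Pr(\|X-X'\|\le r)$ for any $r$, so it does not increase $V$. We may thus take $X=e^\xi\omega$, with $\omega$ uniform on the sphere and independent of $\xi$, and rescale so that $E\xi=0$. With $\zeta=\sqrt m\,\xi$,

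$$h(X)=\log A_m-\tfrac12\log m+h(\zeta).$$

Primes denote independent copies. We have $V=b^{-1}E[\Psi\,c_m(\varrho)]$, where

$$\Psi=\left(\frac{e^{2\xi}+e^{2\xi'}}2\right)^{\alpha/2},\qquad\varrho=\frac1{\cosh(\xi-\xi')},$$

$$c_m(\varrho)=E_{\omega,\omega'}(1-\varrho\langle\omega,\omega'\rangle)^{\alpha/2}=1-\frac{\alpha(2-\alpha)\varrho^2}{8m}+O(m^{-2}).$$

The expansion is uniform in $\varrho\in[0,1]$. Since $c_m$ is even and concave, $c_m(\varrho)\ge c_m(1)$.

Write $\Psi=1+\frac\alpha2(\xi+\xi')+\Phi(\xi,\xi')$. The function $\Phi$ is convex, with leading term

$$\frac{\alpha^2}8(\xi+\xi')^2+\frac\alpha4(\xi-\xi')^2$$

at the origin. Consequently $\Phi\ge c\min(\xi^2,|\xi|)$ for some $c>0$. Equations (A2) and (A3) yield

$$\Delta\le\frac m\alpha\log b+\frac{2-\alpha}8-\frac12\log\frac{2\pi}\alpha+\sup_\zeta F_m(\zeta)+o(1),\tag{A4}$$

where $F_m(\zeta)=h(\zeta)-\frac m\alpha\log(1+E\Phi)$.

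If $\zeta$ is normal with variance $2/(\alpha+2)$, then $F_m(\zeta)\to\frac12\log\frac{4\pi}{\alpha+2}$. Also $\varrho\to1$, so replacing $c_m(\varrho)$ by $c_m(1)$ costs only $o(1)$. This proves the lower bound in Equation (9).

For the upper bound, take nearly maximizing variables $\zeta_m$ and put $e_m=mE\Phi$. The lower bound on $\Phi$ gives $E|\zeta_m|\le C(1+e_m)$. For $m\ge4$, it follows that

$$F_m(\zeta_m)\le\log(1+e_m)-2\log(1+e_m/4)+C'.$$

Hence $e_m$ is bounded, and so is $E\min(\zeta_m^2,\sqrt m|\zeta_m|)$. Every subsequence therefore has a further subsequence that converges weakly, with its first absolute moments, to some $\zeta$ of mean zero.

Lower semicontinuity of relative entropy to a Laplace law gives $\limsup h(\zeta_m)\le h(\zeta)$. Fatou's lemma gives $\liminf e_m\ge\frac{\alpha(\alpha+2)}4E\zeta^2$. Thus

$$\limsup F_m(\zeta_m)\le h(\zeta)-\frac{\alpha+2}4E\zeta^2\le\frac12\log\frac{4\pi}{\alpha+2}.$$

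Substitution in Equation (A4) finishes the proof. □

## Appendix D. Proof of Equation (10)

All limits are as $m\to\infty$ with $\alpha$ fixed. We keep $b$ and $r_0$ from Appendix C and put

$$p=2/\alpha,\qquad a=2^{p-1},\qquad t_0=\frac m{2r_0^2}.$$

Let $N_t(x)=(t/\pi)^{m/2}e^{-t\|x\|^2}$, and define

$$\kappa(t)=Z\sup\{(N_t*w)(y):w\text{ admissible},\ y\in\mathbb R^m\}.$$

The tangent to $z^{\alpha/2}$ at $r_0^2$ gives $G(x)\ge e^{m/2-m/\alpha}e^{-t_0\|x\|^2}$. For $t<t_0$, the density $N_t$ is a convolution of $N_{t_0}$ with a probability density. Hence, by Equation (A2) and Stirling's formula,

$$\kappa(t)\le Ze^{m/\alpha-m/2}(t_0/\pi)^{m/2}\longrightarrow\sqrt{2/\alpha}\qquad(t\le t_0).\tag{A5}$$

Every admissible $w$ also satisfies

$$w\{x:\|x-y\|\le r\}\le\exp\left[\frac m\alpha\,\chi\!\left(\frac{\alpha r^\alpha}m\right)\right],\tag{A6}$$

where $\chi(v)=v$ for $v\le1$ and $\chi(v)=1+\log v$ for $v\ge1$. For $r\le r_0$, this follows directly from admissibility. For $r\ge r_0$, use the inequality in Equation (A5) with $t=m/(2r^2)$.

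**Lemma A1.** *If $\alpha\le1$ and $t/t_0\to1/a$, then $\limsup\kappa(t)\le1$.*

**Proof.** Rescale space by $\sqrt m/r_0$, so that $N_t$ has variance $a_m=t_0/t\to a$ in each coordinate. Let $\Xi$ have the rescaled density $G/Z$. Before rescaling, $\|\Xi\|^\alpha$ has a gamma law with shape $m/\alpha$. Hence $(\|\Xi\|^2-m)/\sqrt m$ is asymptotically normal with mean zero and variance $2p$.

Since $p\ge2$, we have $a-1\ge p-1\ge1$, and therefore

$$\sigma^2:=2a^2-2p-4(a-1)=2\{(a-1)^2-(p-1)\}\ge0.$$

Let $Y$ be rotation invariant and independent of $\Xi$, with $\|Y\|^2=((a_m-1)m+\sigma\sqrt m\,\eta)_+$ for a standard normal $\eta$. The two radii and the angle between the vectors are independent. The term $2\langle\Xi,Y\rangle/\sqrt m$ is asymptotically normal with variance $4(a-1)$. Thus

$$\frac{\|\Xi+Y\|^2-a_mm}{\sqrt m}\tag{A7}$$

converges to the centered normal law with variance $2a^2$. The same statistic under $N_t$ has the same limit.

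We need this convergence at the level of densities. Because $e^{-z^{\alpha/2}}$ is completely monotone, $\Xi$ is a standard Gaussian vector multiplied by an independent factor $\sqrt\tau$. Here $\tau\to1$ in probability, since $\|\Xi\|^2/m\to1$. Given $Y$ and $\tau\ge1/2$, the characteristic function of (A7) at $\xi$ has modulus at most

$$(1+\xi^2/m)^{-m/4}\le(1+\xi^2/4)^{-1}\qquad(m\ge4).$$

By Fourier inversion and dominated convergence, the density of (A7) restricted to $\{\tau\ge1/2\}$ converges uniformly to the normal density. The same holds for the statistic under $N_t$.

Return to the original scale, and let $\nu$ be the law of $Y$. By rotation invariance, for each fixed $\ell$,

$$ZN_t(x)\le(1+o(1))(G*\nu)(x)\qquad\text{on the shell }\big|t\|x\|^2-m/2\big|\le\ell\sqrt m.$$

The shell thus contributes at most $1+o(1)$ to $Z(N_t*w)(y)$. Outside it,

$$N_t\le e^{-\ell}\sum_\pm e^{\pm(t\|x\|^2-m/2)/\sqrt m}N_t\le Ce^{-\ell}\sum_\pm N_{t(1\mp m^{-1/2})}.$$

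By Equation (A5), this part contributes $O(e^{-\ell})$. Let $m\to\infty$ and then $\ell\to\infty$. □

By Lemma 1, choose finitely supported admissible measures $w$ with $M=M(w)\ge e^{\Gamma-1/m}$. Equations (6) and (9) imply

$$\log M\ge\frac m\alpha\log b-O(1).\tag{A8}$$

The supremum defining $M$ is attained at some $f$ in the convex hull of $\phi(\operatorname{supp}w)$. Put $U=U_f$ and $\mu=e^{-U}w/M$.

**Lemma A2.** *We have $f=\int\phi\,d\mu$. For independent $X,X'\sim\mu$, the ratio $\|X-X'\|^\alpha/m$ tends to $2/\alpha$ in probability.*

**Proof.** The first and second derivatives of $\log\int e^{-U_f}dw$ at its maximum give

$$f=E\phi(X),\qquad E\langle\phi(X)-f,v\rangle^2\le\tfrac12\|v\|^2\quad(v\in H).$$

Taking $v=\phi(x)-f$ gives

$$E\left[\left(\|x-X'\|^\alpha-U(x)-U(X')\right)^2\right]\le2U(x).\tag{A9}$$

Any two points of $\{U\le jm\}$ satisfy $\|x-x'\|^\alpha\le4jm$. For $4\alpha j\ge1$ and large $m$, Equations (A6) and (A8) give

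$$\mu\{(j-1)m<U\le jm\}\le\left((4e\alpha j)^{1/\alpha}e^{1-j}\right)^m.$$

Thus $U(X)/m$ is tight. Pass to any weakly convergent subsequence.

We first show that the limit is constant. Take independent $X_1,\dots,X_{2n}\sim\mu$, and let $c_i=1$ for $i\le n$ and $c_i=-1$ otherwise. Then $\sum_{i,j}c_ic_j\|X_i-X_j\|^2\le0$. By Equation (A9),

$$\sum_{i\ne j}c_ic_j(u_i+u_j)^p\le0$$

for almost all independent samples $u_i$ from the limit law. By continuity, this holds for all points of its support. For two such points $u,u'$, we get

$$(1-1/n)\{(2u)^p+(2u')^p\}\le2(u+u')^p.$$

Let $n\to\infty$. Since $p>1$, strict convexity forces $u=u'$. Hence $U(X)/m\to u$ and $\|X-X'\|^\alpha/m\to2u$ in probability.

We next identify $u$. Let $\bar X$ be the mean of $n$ further samples. The identity

$$\|X-\bar X\|^2=\frac1n\sum_i\|X-X_i\|^2-\frac1{2n^2}\sum_{i,j}\|X_i-X_j\|^2$$

shows that $\|X-\bar X\|^\alpha/m\to bu(1+1/n)^{\alpha/2}$. For each $\varepsilon>0$ and large $m$, there is therefore a point $y$ with

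$$\mu\{x:\|x-y\|^\alpha\le(bu+\varepsilon)m,\ U(x)\ge(u-\varepsilon)m\}\ge\tfrac12.$$

Insert $\mu=e^{-U}w/M$, use Equations (A6) and (A8), and let $\varepsilon\to0$. With $z=\alpha u$, we obtain

$$\log b\le\chi(bz)-z.$$

If $bz\le1$, the right side is at most $1-1/b<\log b$, which is impossible. Thus $bz>1$ and $1+\log z-z\ge0$, so $z=1$. □

**Proof of Equation (10).** Write $\mu=\sum_i\mu_i\delta_{x_i}$. Take independent positive stable variables $T_i$ with $Ee^{-\lambda T_i}=e^{-\mu_i\lambda^{\alpha/2}}$. By Equation (4) and completion of the square,

$$e^{-U(x)}=e^{V(\mu)}E\exp\Big(-\sum_iT_i\|x-x_i\|^2\Big)=\int e^{-t\|x-y\|^2}\psi(dt,dy).$$

Here $\psi$ is a positive measure, $t=\sum_iT_i$, and $y=\sum_iT_ix_i/t$. Let $(X,T,Y)$ have the law

$$M^{-1}e^{-t\|x-y\|^2}w(dx)\,\psi(dt,dy).$$

Then $X\sim\mu$, and

$$E[e^{-\lambda T}\mid X=x]=\exp\left(-\int\left\{(\|x-x'\|^2+\lambda)^{\alpha/2}-\|x-x'\|^\alpha\right\}\mu(dx')\right).$$

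Put $\lambda=s/t_0$ for fixed $s>0$, and fix $0<c<(\log b)/\alpha$. The set $\{x':\|x-x'\|^\alpha\le cm\}$ has $\mu$-measure at most $e^{cm}/M$, which is exponentially small. On this set, the integrand is at most $\lambda^{\alpha/2}=O(m)$.

Off this set, the integrand is bounded and uniformly asymptotic to $s(\|x-x'\|/r_0)^{\alpha-2}$. By Lemma A2, the integral tends in probability to $s2^{1-p}=s/a$. Thus $Ee^{-sT/t_0}\to e^{-s/a}$ for all $s>0$, and $T/t_0\to1/a$ in probability.

Choose $\varepsilon_m\to0$ so slowly that $I_m=\{t:|t/t_0-1/a|\le\varepsilon_m\}$ contains $T$ with probability tending to one. Then

$$\begin{aligned}(1-o(1))M&=\int_{t\in I_m}(\pi/t)^{m/2}(N_t*w)(y)\,\psi(dt,dy)\\&\le\sup_{t\in I_m}\kappa(t)\cdot\frac1Z\int e^{-U(x)}dx\ \le\ e^\Delta\sup_{t\in I_m}\kappa(t).\end{aligned}$$

Since $a>1$, Equation (A5) bounds the supremum by $\sqrt{2/\alpha}+o(1)$. For $\alpha\le1$, Lemma A1 bounds it by $1+o(1)$. As $\log M\ge\Gamma-1/m$, Equation (10) follows. □
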